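# Sharp Robustness Guarantees for the Wasserstein Distributionally Robust Multiclass Support Vector Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the Wasserstein distributionally robust multiclass support vector machine (WDR-MSVM) of Ibrahim, Rozas and Gebraeel compares with the most robust linear classifier for the same data. First, we prove that for $C$ classes, features in the unit ball of any norm, and Wasserstein radius $\varepsilon\le 1$, its worst-case misclassification probability is at most $3\varepsilon^{1/C-1}$ times the optimum. We then show that this exponent is exact for every $C\ge3$, already with three features. On data that can be separated with robust radius $\gamma$, the model can attain radius only about $2^{C-2}\gamma^{C-1}$ for every choice of its hyperparameters, and this constant is sharp. Moreover, wrong labels on an $O(\gamma^{C-1})$ fraction of the samples can force a constant error rate. Finally, we give an algorithm that returns a linear classifier within a factor $2\sqrt{C/\varepsilon}$ of the optimum on every training set. It runs in polynomial time for the $\ell_1$ and $\ell_\infty$ transportation costs.

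## 1 Introduction

Multiclass classifiers are often trained on noisy features and unreliable labels. Distributionally robust optimization (DRO) guards against both by evaluating a classifier under the worst distribution within Wasserstein distance $\varepsilon$ of the training data. The WDR-MSVM [1] applies this idea to the Crammer-Singer (CS) loss [2]. It is a convex program, and it has since been used for private federated learning [3].

The CS loss is a surrogate for misclassification, so the optimal value of the WDR-MSVM bounds the worst-case error of its own solution. This does not say whether another linear classifier is much more robust. With two separable classes there is little room for one, because the hard-margin SVM maximizes the distance to the decision boundary. With more classes, the distance to the boundary between two classes is their score difference divided by the distance between *their* weight vectors. The WDR-MSVM sees only the *largest* distance between two weight vectors.

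In this paper, we determine how much robustness is lost in this way. Our contributions are the following.

i. We prove that the WDR-MSVM minimizes the worst-case error up to a factor $3\varepsilon^{1/C-1}$, for any norm and dimension. The main tool is a rescaling lemma that turns distances to the boundary into score differences.

ii. We prove matching lower bounds that hold for all hyperparameter values at once. They give:

1. the exact leading term $2^{C-2}\gamma^{C-1}$ of the robust radius that the model guarantees when radius $\gamma$ is possible;
2. the exact exponent $1/C-1$ of its approximation ratio.

iii. We propose a training algorithm with ratio $2\sqrt{C/\varepsilon}$. It restores the two-class exponent for every $C$, and its output is still a single weight matrix.

The proofs are collected in Appendix A.

## 2 Related Work

The binary case is well understood. The Wasserstein robust SVM is derived in [4]. In [5], the authors study the worst-case error itself and show that its minimizers are maximum-margin classifiers when $\varepsilon$ is small. It is shown in [6] that hinge loss minimization has error at most $1+1/\gamma$ times the best $\gamma$-margin error, and that no convex loss does essentially better. That upper bound corresponds to the case $C=2$ of our Thm. 1. The authors of [7] show that Wasserstein DRO with a surrogate loss can prefer a hypothesis of nearly maximal robust error to one of zero robust error.

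In the multiclass case, it is known that the usual SVMs need not maximize geometric margins, and multiobjective alternatives are developed in [8]. The largest distance between weight vectors serves as a proxy for the smallest margin in [9]. A noise-tolerant learner is given in [10] under assumptions on the distribution and on score differences.

The work closest to ours is [11]. Its authors show that approximating the boundaries of a coordinate decision list to within angle $\delta$ forces the weights to grow by a factor $\Omega(1/\delta)$ per class. They deduce a lower bound for the multiclass perceptron, and they learn under Gaussian features by voting among pairwise separators. Our hard instances are also decision lists, and Step 1 in the proof of Thm. 2 is a version of their growth argument. We go further in three ways. We prove a matching upper bound for *every* linear classifier, with the sharp constant. We show that the growth harms every exact optimum of the robust program, even with three features. We also remove the loss without pairwise voting or distributional assumptions.

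Our algorithm combines known tools. Its conic constraints are standard in robust classification [12], and its weight updates follow the local-ratio method [13]. Deleting infeasible subsystems is known to give ratios that grow with the dimension [14]. We avoid this dependence by weighting samples with minimum cuts, using an inequality from graph sparsification [15].

## 3 Problem Setup and Preliminaries

**Multiclass Classification:** The training set consists of $N$ samples $(x_n,y_n)\in\mathbb R^P\times[C]$. We fix a norm $\|\cdot\|$ on $\mathbb R^P$ with dual norm $\|\cdot\|_*$. A linear classifier is a matrix $M$ with rows $m_1,\dots,m_C$. It errs on $(x,y)$ if $\langle m_y-m_j,x\rangle\le0$ for some $j\ne y$. We write
$$g_n(M)=\min_{j\ne y_n}\langle m_{y_n}-m_j,x_n\rangle,\qquad r_n(M)=\max_{i,j}\langle m_i-m_j,x_n\rangle,\qquad \Delta(M)=\max_{i,j}\|m_i-m_j\|_*.$$
The CS loss of sample $n$ is $(1-g_n)_+$. Its largest CS loss over all possible labels is $1+r_n$.

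**Definition 1.** The *robust radius* of $M$ at sample $n$ is
$$\rho_n(M)=\min_{j\ne y_n}\frac{\langle m_{y_n}-m_j,x_n\rangle}{\|m_{y_n}-m_j\|_*},$$
where $0/0=0$. We set $\rho(M)=\min_n\rho_n(M)$ and $\gamma^*=\sup_M\rho(M)$. The fraction of samples with $\rho_n(M)<\gamma$ is denoted by $\nu_M(\gamma)$.

Thus $(\rho_n)_+$ is the size of the smallest perturbation of $x_n$ that causes an error.

**Assumption 1.** $\|x_n\|\le1$ for all $n\in[N]$.

This assumption is in force throughout and only fixes the unit of length. Perturbed features may lie anywhere in $\mathbb R^P$.

**Wasserstein Distributionally Robust Optimization:** Let $\varepsilon>0$ and $\kappa\in(0,\infty]$, and put $\kappa_1=\min\{1,\kappa\}$. Let $\mathcal A$ be the type-1 Wasserstein ball of radius $\varepsilon$ around the empirical distribution, for the cost $\|x-x'\|+\kappa\mathbf 1_{\{y\ne y'\}}$. The *worst-case error* and its optimum are
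$$\mathcal E(M)=\sup_{\mathbb Q\in\mathcal A}\mathbb Q\big(M\text{ errs on }(x,y)\big),\qquad \mathcal E^*=\inf_M\mathcal E(M).$$
After its slack variables are eliminated, the WDR-MSVM [1, Thm. 1] reads
$$\min_{M,\ \lambda\ge\Delta(M)}F(M,\lambda),\qquad F(M,\lambda)=\lambda\varepsilon+\frac1N\sum_{n=1}^N\max\big\{(1-g_n)_+,\ 1+r_n-\lambda\kappa\big\}.\tag{1}$$
We call $1+r_n-\lambda\kappa$ the *flip term*. It is absent when $\kappa=\infty$, which gives the regularized model (R-MSVM) of [1]. We write $\widehat M$ for the matrix of an arbitrary optimal solution of (1).

**Lemma 1.** *Every $M$ has the following properties.*

i. *$\mathcal E(M)\le\nu_M(\gamma)+\varepsilon/\min\{\gamma,\kappa\}$ for all $\gamma>0$.*

ii. *If $\mathcal E(M)<1$, then $\gamma_M:=\varepsilon/\mathcal E(M)$ satisfies $\gamma_M\le\kappa_1$ and $\nu_M(\gamma_M)\le\mathcal E(M)$.*

iii. *$\mathcal E(M)\le F(M,\lambda)$ for all $\lambda\ge\Delta(M)$.*

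## 4 Robustness of the Wasserstein Distributionally Robust Multiclass SVM

**Upper Bounds:** The distances between the rows of a robust classifier can differ by arbitrarily large factors. Multiplying $M$ by a scalar therefore gives no bound on the value of (1). Instead, we rescale each edge of a minimum spanning tree of the rows separately. Define
$$\Lambda_C(\gamma)=2\Big(1+\frac1{2\gamma}\Big)^{C-1}-1.$$

**Lemma 2.** *For every $M$ and $\gamma>0$, there is a matrix $M'$ whose rows have dual norm at most $(\Lambda_C(\gamma)-1)/2$, such that $g_n(M')\ge1$ whenever $\rho_n(M)\ge\gamma$.*

**Theorem 1.** *Let $C\ge2$. For every $M$ and $\gamma>0$,*
$$\mathcal E(\widehat M)\le\Lambda_C(\gamma)\big(\nu_M(\gamma)+\varepsilon/\kappa_1\big).\tag{2}$$
*In particular, the following hold.*

i. *If $\varepsilon\le1$, then $\mathcal E(\widehat M)\le3\,\varepsilon^{1/C-1}\,\mathcal E^*$.*

ii. *Suppose $\gamma^*>0$ and let $\rho_0=\kappa_1/\Lambda_C(\gamma^*)$. If $\varepsilon<\rho_0/N$, then $\rho(\widehat M)\ge\rho_0$.*

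*Remark 1.* For $\kappa\ge1$ and fixed $C$, we have $\rho_0=(1+o(1))\,2^{C-2}(\gamma^*)^{C-1}$ as $\gamma^*\to0$.

**Lower Bounds:** Thm. 1 is proved by bounding the value of (1), so one might hope that the trained classifier does better, at least after tuning. The next theorem rules this out.

**Theorem 2.** *Fix $C\ge3$. Let the feature space be either (a) $\mathbb R^3$ with any norm, or (b) $\mathbb R^{C-1}$ with an $\ell_p$-norm, $1\le p\le\infty$. There are constants $A,A',N$ such that, for every sufficiently small $\gamma>0$, some training set of $N$ samples has $\gamma^*=\gamma$ and the following properties.*

i. *For all $\varepsilon>0$ and $\kappa\in(0,\infty]$, every optimal solution satisfies $\rho(\widehat M)\le A\gamma^{C-1}$. In case (b), $A$ can be any number greater than $2^{C-2}$.*

ii. *One can replicate the training set and change at most a fraction $A'\gamma^{C-1}$ of its labels so that, for all $\varepsilon>0$ and $\kappa\in(0,\infty]$, every optimal solution has training error at least $1/N$.*

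*Consequently, there is a constant $c>0$ such that, for each $\kappa$ and all sufficiently small $\varepsilon$, some training set satisfies $\mathcal E(\widehat M)\ge c\,\varepsilon^{1/C-1}\mathcal E^*$ for every optimal solution.*

*Remark 2.* The constants may depend on $C$ and the norm, but not on $\gamma$, $\varepsilon$ or $\kappa$. The training sets are imbalanced, and in case (a) they have few features relative to the number of classes. This is the regime in which [1] finds the WDR-MSVM most useful. There is no conflict with those experiments, since Thm. 2 concerns worst-case data.

**Solution Algorithm:** Fix a target radius $\tau>0$. Some classifier has $\rho_n>\tau$ on all of $S\subseteq[N]$ exactly when the convex system
$$\langle m_{y_n}-m_j,x_n\rangle\ge1+\tau\|m_{y_n}-m_j\|_*\qquad\forall n\in S,\ \forall j\ne y_n\tag{3}$$
is feasible. The difficulty is to choose $S$. Penalizing violations of (3) would charge a mislabeled sample in proportion to a distance between rows, which can be of order $\gamma^{1-C}$. We instead discard samples using certificates of infeasibility. A certificate consists of numbers $\alpha_{nj}\ge0$ and vectors $z_{nj}$, indexed by $n\in S$ and $j\ne y_n$, such that
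$$\sum_{n,j}\alpha_{nj}=1,\qquad\|z_{nj}\|\le\tau\alpha_{nj},\qquad\sum_{n,j}(e_{y_n}-e_j)(\alpha_{nj}x_n+z_{nj})^{\mathsf T}=0,\tag{4}$$
where $e_c$ is the $c$-th standard basis vector.

> **Algorithm 1: Cut-Weighted Sample Removal**
>
> **Input:** training set. **Parameter:** $\tau>0$. **Output:** $M_\tau$.
>
> 1. Set $S\leftarrow[N]$ and $b_n\leftarrow1$ for all $n$.
> 2. If (3) has a solution, return it. Otherwise find a solution of (4).
> 3. Form the undirected multigraph on $[C]$ with an edge $\{y_n,j\}$ of capacity $\alpha_{nj}$ for each $\alpha_{nj}>0$. Let $\mu_{ij}$ be the capacity of a minimum $i$–$j$ cut.
> 4. Set $w_n\leftarrow\sum_{j:\,\alpha_{nj}>0}\alpha_{nj}/\mu_{y_nj}$ for $n\in S$, and $w_n\leftarrow0$ otherwise.
> 5. Set $\theta\leftarrow\min_{n:\,w_n>0}b_n/w_n$ and $b\leftarrow b-\theta w$. Remove from $S$ all $n$ with $b_n=0$, and go to line 2.

**Theorem 3.** *Alg. 1 stops after at most $N$ removal rounds. For every $M$ and every $\gamma>\tau$, its output satisfies*
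$$\nu_{M_\tau}(\tau)\le(C-1)\,\frac{1+\gamma}{\gamma-\tau}\,\nu_M(\gamma).\tag{5}$$
*Suppose $\varepsilon\le1$. Run Alg. 1 for each power of two $\tau\in[\varepsilon/4,1/2]$, and let $\widetilde M$ be the output that minimizes $\nu_{M_\tau}(\tau)+\varepsilon/\min\{\tau,\kappa\}$. Then*
$$\mathcal E(\widetilde M)\le\frac{4C(\mathcal E^*)^2}{\varepsilon}\qquad\text{and}\qquad\mathcal E(\widetilde M)\le2\sqrt{C/\varepsilon}\ \mathcal E^*.$$

**Proposition 1.** *For the $\ell_1$- or $\ell_\infty$-norm and rational input, $\widetilde M$ can be computed in time polynomial in the input size, with $C$ part of the input.*

For the $\ell_2$-norm, (3) and (4) are second-order cone feasibility problems.

*Remark 3.* Beyond its approximation ratio, Alg. 1 improves on the WDR-MSVM in two ways.

1. On separable data it attains any radius $\tau<\gamma^*$, where the WDR-MSVM may attain only order $(\gamma^*)^{C-1}$.
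2. If a fraction $\eta$ of the labels is changed in data of radius $\gamma\le1$, its training error with $\tau=\gamma/2$ is at most $4(C-1)\eta/\gamma$. It thus tolerates $\eta$ of order $\gamma/C$, whereas the WDR-MSVM can fail at order $\gamma^{C-1}$.

A bound comparable to (5) is easy to obtain by voting among $\binom C2$ binary SVMs. Thm. 3 obtains it with $C$ weight vectors, within the same class of classifiers as the benchmark.

## 5 Conclusions and Future Work

We showed that for fixed $C\ge3$ the WDR-MSVM approximates the smallest worst-case error within a factor of exact order $\varepsilon^{1/C-1}$, and we found the leading term of the robust radius it guarantees. We then showed that tractable training of a linear classifier can achieve the factor $2\sqrt{C/\varepsilon}$. We have not determined whether the factor $C-1$ in (5) is necessary for polynomial-time algorithms. Our results are theoretical, and measuring the gap on real datasets is left to future work.

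## Appendix A: Proofs of Theoretical Results

### A.1 Proof of Lemma 1

i. Moving a sample with $\rho_n\ge\gamma$ into the error set costs at least $\min\{\gamma,\kappa\}$ per unit mass. The other samples have total mass $\nu_M(\gamma)$.

ii. Every sample can be moved into the error set at cost at most $1$, by sending $x_n$ to $0$. This can also be done at cost at most $\kappa$, since at most one label is correct at $x_n$. Hence $\mathcal E(M)\ge\min\{1,\varepsilon/\kappa_1\}$, which gives $\gamma_M\le\kappa_1$.

The finitely many samples counted by $\nu_M(\gamma_M)$ can each be moved into the error set at a cost strictly below $\gamma_M$. If their mass exceeded $\mathcal E(M)$, the budget $\varepsilon=\gamma_M\mathcal E(M)$ would move more than $\mathcal E(M)$ of it, a contradiction.

iii. For each label, the CS loss is $\Delta(M)$-Lipschitz in $x$. Its value at $(x,y)$ is therefore at most the $n$-th summand of (1) plus $\lambda$ times the transportation cost from $(x_n,y_n)$ to $(x,y)$. Integrate this over a transportation plan, and note that the CS loss is nonnegative and at least $1$ on the error set. ∎

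### A.2 Proof of Lemma 2

We may assume that the rows are distinct. Otherwise, we apply the construction to the distinct rows and give equal rows equal images. This is valid because $\Lambda_C$ increases with $C$, and because $\rho_n\ge\gamma$ forces $m_{y_n}$ to differ from all other rows.

Let $K=C-1$. Start with the partition of $[C]$ into singletons. At stage $k=1,\dots,K$, find the closest two rows in different blocks, join them by a segment, and merge their blocks. Let $\ell_k$ be the length of this segment in the dual norm, and let $L_k=\ell_1+\dots+\ell_k$, with $L_0=0$. Then $0<\ell_1\le\dots\le\ell_K$. Two rows that first share a block at stage $k$ are at distance at least $\ell_k$.

Each block $B$ at stage $k$ is spanned by a tree of segments of total length $L(B)$, and $\sum_BL(B)=L_k$. The midpoint $c_B$ of a longest path in this tree is within $L(B)/2$ of every row in $B$. Define $M^{(k)}$ by $m_i^{(k)}=m_i-c_B$ for $i\in B$. Then:

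- every row of $M^{(k)}$ has dual norm at most $L_k/2$;
- $m_i^{(k)}-m_j^{(k)}=m_i-m_j$ if $i$ and $j$ share a block;
- $\|m_i^{(k)}-m_j^{(k)}\|_*\le L_k/2$ if they do not.

Next, set $S_0=0$ and define, for $k=1,\dots,K$,
$$t_k=\frac{1+S_{k-1}/2}{\gamma\ell_k+L_{k-1}/2},\qquad S_k=S_{k-1}+t_k\ell_k.$$
For $k<K$ we have
$$t_k(\gamma\ell_{k+1}+L_k/2)\ge t_k(\gamma\ell_k+L_{k-1}/2)+t_k\ell_k/2=1+S_k/2,$$
so $t_{k+1}\le t_k$. Put $t_{K+1}=0$ and
$$M'=\sum_{k=1}^K(t_k-t_{k+1})M^{(k)}.$$

Suppose $\rho_n(M)\ge\gamma$, and let $y_n$ and $j\ne y_n$ first share a block at stage $k$. Then
$$\langle m'_{y_n}-m'_j,x_n\rangle\ \ge\ t_k\gamma\ell_k-\frac12\sum_{l<k}(t_l-t_{l+1})L_l\ =\ t_k\gamma\ell_k-\frac12(S_{k-1}-t_kL_{k-1})\ =\ 1.$$
The inequality uses the second property above for stages $l\ge k$ and the third for stages $l<k$. The equalities follow from summation by parts and the definition of $t_k$.

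Finally, each row of $M'$ has dual norm at most $\sum_k(t_k-t_{k+1})L_k/2=S_K/2$. Since $t_k\ell_k\le(1+S_{k-1}/2)/\gamma$, we get
$$1+S_k/2\le\Big(1+\frac1{2\gamma}\Big)(1+S_{k-1}/2).$$
Hence $S_K\le\Lambda_C(\gamma)-1$. ∎

### A.3 Proof of Theorem 1

Take $M'$ from Lemma 2 and $\lambda=\Lambda_C(\gamma)/\kappa_1$. Since $r_n(M')\le\Delta(M')\le\Lambda_C(\gamma)-1$, this pair is feasible and all its flip terms are nonpositive. Samples with $\rho_n(M)\ge\gamma$ have zero CS loss, and the others have loss at most $\Lambda_C(\gamma)$. So the optimal value of (1) is at most the right-hand side of (2), and Lemma 1(iii) gives (2).

i. Fix $M$ and write $E=\mathcal E(M)$. If $E=1$, the bound $\mathcal E(\widehat M)\le3\varepsilon^{1/C-1}E$ is trivial. Otherwise, Lemma 1(ii) gives $\nu_M(\gamma_M)\le E$, $\varepsilon/\kappa_1\le E$ and $\gamma_M\le1$. By (2),
$$\mathcal E(\widehat M)\le2\Lambda_C(\gamma_M)E\le4\Big(\frac3{2\gamma_M}\Big)^{C-1}E=4\Big(\frac3{2\varepsilon}\Big)^{C-1}E^C.$$
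A probability is at most its $C$-th root, and $4^{1/C}(3/2)^{1-1/C}\le3$. Thus $\mathcal E(\widehat M)\le3\varepsilon^{1/C-1}E$. Now take the infimum over $M$.

ii. For each $\gamma\in(0,\gamma^*)$, some $M$ has $\nu_M(\gamma)=0$. Letting $\gamma\uparrow\gamma^*$ in (2) gives $\mathcal E(\widehat M)\le\varepsilon/\rho_0<1/N$. By Lemma 1(ii), $\nu_{\widehat M}(\gamma_{\widehat M})$ is less than $1/N$, so it is zero. Hence $\rho(\widehat M)\ge\gamma_{\widehat M}\ge\rho_0$. ∎

### A.4 Proof of Theorem 2

In this proof we number the classes $0,\dots,K$, where $K=C-1\ge2$.

**Chains.** A *chain* consists of the following objects for each $k\in[K]$: vectors $a_k,u_k$ with $\|a_k\|_*=\|u_k\|=\langle a_k,u_k\rangle=1$, a basis $B_k$ of $\ker a_k$, and a point $q_k\in\ker a_k$. We require $q_k$ and all points of $B_k$ to have norm less than $1$, and
$$\langle a_l,b\rangle<0\ \ (b\in B_k,\ l\ne k),\qquad\langle a_l,q_k\rangle<0\ \ (l>k),\qquad\beta_k:=\langle a_{k-1},q_k\rangle>0\ \ (k\ge2).$$
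Let $\sigma_k$ be the sum of the absolute values of the coordinates of $q_k$ in the basis $B_k$. Put
$$\Gamma=\frac{\beta_2\cdots\beta_K}{(1+\sigma_1)\cdots(1+\sigma_K)},\qquad h=-\langle a_K,q_1\rangle\in(0,1).$$

In case (a), let $v_t=(1,t,t^2)$. Let $a_k$ be the normalized positive multiple of the functional that maps $v_t$ to $-(t-k+1)(t-k)$. It vanishes at $v_{k-1}$ and $v_k$, and is negative at $v_t$ for all other integers $t$. Take
$$B_k=\{2v_{k-1}+v_k,\ v_{k-1}+2v_k\},\qquad q_k=v_{k-1}-\delta v_k,$$
scaled into the open unit ball. With any admissible $u_k$, this is a chain for small $\delta>0$.

In case (b), let $a_k=u_k=e_k$ and $f_k=\sum_{i\ne k}e_i$. Take
$$B_k=\{-(1-K\delta)e_l-\delta f_k:\ l\ne k\},\qquad q_1=-\delta f_1,\qquad q_k=(1-K\delta)e_{k-1}-\delta f_k\ \ (k\ge2).$$
For small $\delta>0$, these points have $\ell_1$-norm less than $1$ and form a chain. As $\delta\to0$, we have $\sigma_1\to0$, while $\sigma_k\to1$ and $\beta_k\to1$ for $k\ge2$. Hence $1/\Gamma\to2^{C-2}$.

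We now fix a chain. All implied constants and all smallness requirements on $\gamma$ below depend on the chain alone.

**The training sets.** For each $k\in[K]$, let $\mathcal T_0$ contain the pairs of samples
$$(b+\gamma u_k,\ k),\ (b-\gamma u_k,\ 0)\quad(b\in B_k),\qquad\text{and}\qquad(q_k+\gamma u_k,\ k),\ (q_k-\gamma u_k,\ k-1).$$
Write $x_\circ=q_1+\gamma u_1$. Repeat the sample $(x_\circ,1)$ until it has mass at least $1-h/8$. The resulting size $N$ does not depend on $\gamma$.

For rational $\eta\in[0,h/8]$, obtain $\mathcal T_\eta$ by replicating $\mathcal T_0$ and giving label $K$ to copies of $x_\circ$ of total mass $\eta$. In $\mathcal T_\eta$, the sample $(x_\circ,1)$ has mass at least $1-h/4\ge3/4$, and every sample of $\mathcal T_0$ has mass at least $1/N$. We write $g_\circ,r_\circ$ for the values of $g_n,r_n$ at $(x_\circ,1)$.

For small $\gamma$, Asm. 1 holds. Moreover, every sample $(x,y)$ of $\mathcal T_0$ satisfies $\langle a_l,x\rangle\le-\gamma$ for $l>y$, and $\langle a_y,x\rangle\ge\gamma$ if $y\ge1$. Consider the rows $m_0=0$ and $m_k=T^ka_k$. For $i>j$, the normalized difference $m_i-m_j$ tends to $a_i$ as $T\to\infty$. Hence $\gamma^*\ge\gamma$ for $\mathcal T_0$. Equality holds because paired samples have different labels and are $2\gamma$ apart.

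Call $M$ *consistent* if its rows are distinct and $g_n\ge0$ at all samples of $\mathcal T_0$. An inconsistent $M$ has $\rho(M)\le0$ and errs on a sample of $\mathcal T_0$, even if ties are broken by a fixed order of the classes.

In Steps 1–5, $(M,\lambda)$ is optimal for $\mathcal T_\eta$ with arbitrary $\varepsilon$ and $\kappa$, and $M$ is consistent. We translate the rows so that $m_0=0$, and write $\Delta=\Delta(M)$. Optimality gives
$$F(M,\lambda)\le F(0,0)=1.\tag{6}$$

**Step 1: the rows grow geometrically.** Let $t_k=\langle m_k,u_k\rangle$. The pair of samples at $b\in B_k$ gives $|\langle m_k,b\rangle|\le\gamma t_k$. Since $B_k\cup\{u_k\}$ is a basis and $m_k\ne0$, it follows that
$$t_k>0,\qquad\|m_k-t_ka_k\|_*=O(\gamma)t_k,\qquad\langle m_k,q_k+\gamma u_k\rangle\le(1+\sigma_k)\gamma t_k.$$
For $k=1$, the last inner product is at least $g_\circ$. For $k\ge2$, consistency makes it at least
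$$\langle m_{k-1},q_k+\gamma u_k\rangle=(\beta_k+O(\gamma))t_{k-1}.$$
Therefore $t_{k-1}=O(\gamma)t_k$ for $k\ge2$, and multiplying the inequalities gives
$$t_K\ge(1-O(\gamma))\,\Gamma\gamma^{-K}g_\circ.\tag{7}$$
Let $\Delta'=\max_{i,j<K}\|m_i-m_j\|_*$. The same estimates give
$$\Delta'=O(\gamma)t_K,\qquad\|m_K-m_j\|_*=(1+O(\gamma))t_K\ \ (j<K),\qquad r_\circ\ge\langle m_0-m_K,x_\circ\rangle\ge ht_K/2.\tag{8}$$

**Step 2: $\varepsilon$ and $\varepsilon/\kappa$ are $O(\gamma)$.** If $(x,y)$ and $(x',y')$ are paired, consistency gives
$$\langle m_y-m_{y'},x\rangle\le\langle m_y-m_{y'},x-x'\rangle\le2\gamma\Delta.$$
Relabeled samples have $g_n\le0$. Hence $g_n\le2\gamma\Delta$ for all $n$, and $F\ge\varepsilon\Delta+1-2\gamma\Delta$. By (6), $\varepsilon\le2\gamma$.

If $\kappa<\infty$, put $\omega=\min\{1,\varepsilon/\kappa\}$. Bound each maximum in (1) from below by the average of its two entries with weights $1-\omega$ and $\omega$. Since $\omega\kappa\le\varepsilon$ and $r_n\ge0$, we get
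$$F\ge1-2\gamma\Delta+\tfrac34\,\omega r_\circ.$$
By (6) and (8), $\omega=O(\gamma)$. For small $\gamma$, this means $\varepsilon/\kappa=O(\gamma)$.

**Step 3: $g_\circ\ge1$.** Suppose not. For small $s>0$, replace $m_1$ by $m_1-sa_K$ and $\lambda$ by $\lambda+s(1+2/\kappa)$. Each of $\Delta$, $g_n$ and $r_n$ changes by at most $s$. Thus the new pair is feasible, every flip term falls by at least $s$, and no summand of (1) rises by more than $s$.

Meanwhile $g_\circ$ rises by at least $(h-\gamma)s$, so the summand of $(x_\circ,1)$ falls by at least that amount. By Step 2, $F$ changes by at most
$$s\Big(O(\gamma)-\tfrac34(h-\gamma)+\tfrac h4\Big)<0,$$
which contradicts optimality. From (7) we conclude that
$$t_K\ge(1-O(\gamma))\,\Gamma\gamma^{-K}.\tag{9}$$

**Step 4: proof of part i.** Let $\eta=0$. We claim that $\langle m_{y_n}-m_j,x_n\rangle\le1$ for some $n$ and $j\ne y_n$ with $K\in\{y_n,j\}$.

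Suppose not, and replace $m_K$ by $(1-s)m_K+sm_0$ for small $s>0$. No CS loss changes. By convexity, the new value of $\Delta$ is at most $(1-s)\Delta+s\Delta'<\Delta$, and the new value of $r_n$ is at most $(1-s)r_n+s\min\{r_n,\Delta'\}$. So no $r_n$ increases, and each $r_n>\Delta'$ strictly decreases. We consider two cases.

1. Suppose $\lambda\kappa\le1+\Delta'$. The flip term at $x_\circ$ is at least $r_\circ-\Delta'$, which is positive by (8), while the CS loss there is zero by Step 3. This summand strictly decreases, and no other increases. Hence $F$ decreases with $\lambda$ unchanged.
2. Suppose $\lambda\kappa>1+\Delta'$, which includes $\kappa=\infty$. Every flip term is absent, is negative, or strictly decreases. We can then lower $\lambda$ slightly without losing feasibility and without any summand exceeding its original value. Again $F$ decreases.

Both cases contradict optimality, so the claim holds. By (8) and (9),
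$$\rho(M)\le\frac{1+O(\gamma)}{t_K}\le(1+O(\gamma))\frac{\gamma^K}{\Gamma}.$$
Inconsistent solutions have $\rho\le0$. Hence part i holds for any $A>1/\Gamma$. In case (b), a suitable choice of $\delta$ allows any $A>2^{C-2}$.

**Step 5: proof of part ii.** By (8), each relabeled sample has CS loss at least $ht_K/2$. Then (6) gives $\eta ht_K/2\le1$, and (9) gives $\eta<3\gamma^K/(h\Gamma)$.

Now choose a rational $\eta$ between $3\gamma^K/(h\Gamma)$ and $4\gamma^K/(h\Gamma)$. This is at most $h/8$ for small $\gamma$. No optimal solution for $\mathcal T_\eta$ is then consistent, so each has training error at least $1/N$. This proves part ii with $A'=4/(h\Gamma)$.

For the last assertion, take this training set with $\gamma=\varepsilon^{1/C}$, where $\varepsilon$ is small enough that $\gamma\le\kappa$. Apply Lemma 1(i) to classifiers whose radius on $\mathcal T_0$ approaches $\gamma$. This gives
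$$\mathcal E^*\le\eta+\varepsilon/\gamma\le(A'+1)\,\varepsilon^{1-1/C},$$
while $\mathcal E(\widehat M)\ge1/N$. ∎

### A.5 Proof of Theorem 3

Consider the compact convex hull of the matrices $(e_{y_n}-e_j)(x_n+z)^{\mathsf T}$ with $n\in S$, $j\ne y_n$ and $\|z\|\le\tau$. If it does not contain $0$, some $M$ has inner product at least $1$ with all its elements, and this $M$ solves (3). If it contains $0$, then (4) is feasible. So line 2 is well defined. Each round removes a sample and keeps $b\ge0$, and (3) is feasible when $S$ is empty. Hence there are at most $N$ rounds.

Fix $M$ and $\gamma>\tau$, and let $V=\{n:\rho_n(M)<\gamma\}$. We show that in every round
$$\sum_nw_n\le C-1\qquad\text{and}\qquad\sum_{n\in V}w_n\ge\frac{\gamma-\tau}{1+\gamma}.\tag{10}$$

The first inequality is known from [15], and we include a proof. Start with the partition of $[C]$ into one block. Among all pairs $i\ne j$ in a common block, choose one with the least $\mu_{ij}$. Split that block along a minimum $i$–$j$ cut of the whole graph, and repeat. The edges whose endpoints are first separated by this split have total capacity at most $\mu_{ij}$, and each has $\mu$-value at least $\mu_{ij}$. They therefore contribute at most $1$ to $\sum_nw_n$. There are $C-1$ splits, and every edge is separated by one of them.

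For the second inequality, let $d_{ij}=\|m_i-m_j\|_*$ and $W=\sum_{n,j}\alpha_{nj}d_{y_nj}$. If $W=0$, every sample with $w_n>0$ has $\rho_n(M)\le0$ and so lies in $V$. Since all $\mu_{ij}\le1$, we then have $\sum_{n\in V}w_n\ge1$.

Suppose $W>0$. For each $s\in[0,d_{ij})$, the set $\{c:d_{ic}\le s\}$ defines an $i$–$j$ cut. By the triangle inequality, an edge $\{c,c'\}$ crosses this cut for a set of $s$ of length at most $d_{cc'}$. Integrating the capacity of the cut over $s$ gives
$$\mu_{ij}d_{ij}\le W.\tag{11}$$
The score difference $\langle m_{y_n}-m_j,x_n\rangle$ is at least $\gamma d_{y_nj}$ for $n\notin V$, and at least $-d_{y_nj}$ for $n\in V$. Taking the inner product of $M$ with the last equation in (4), we obtain
$$0\ \ge\ (\gamma-\tau)W-(1+\gamma)\sum_{n\in V}\sum_j\alpha_{nj}d_{y_nj}\ \ge\ W\Big(\gamma-\tau-(1+\gamma)\sum_{n\in V}w_n\Big),$$
where the second step follows from (11). This proves (10).

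Let $\Theta$ be the sum of $\theta$ over all rounds. Each removed sample has had $b_n$ reduced by $1$. By the first part of (10), at most $(C-1)\Theta$ samples are therefore removed. The total reduction over $V$ is at most $|V|$, so the second part gives
$$\Theta\le\frac{1+\gamma}{\gamma-\tau}\,|V|.$$
Every remaining sample has $\rho_n(M_\tau)>\tau$ by (3). This proves (5).

Finally, fix $M$ and write $E=\mathcal E(M)$. If $E<1$, Lemma 1(ii) gives $\gamma_M\in(\varepsilon,\kappa_1]$. One of the values of $\tau$ that we try lies in $(\gamma_M/4,\gamma_M/2]$. For that value,
$$\nu_{M_\tau}(\tau)+\frac{\varepsilon}{\min\{\tau,\kappa\}}\le\frac{4(C-1)}{\gamma_M}E+4E\le\frac{4CE}{\gamma_M}=\frac{4CE^2}{\varepsilon}.$$
By Lemma 1(i) and the choice of $\widetilde M$, we get $\mathcal E(\widetilde M)\le4CE^2/\varepsilon$. This also holds trivially when $E=1$. Taking the infimum over $M$ gives the first bound. The second follows because a probability is at most its square root. ∎

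### A.6 Proof of Proposition 1

We run Alg. 1 for $O(1+\log(1/\varepsilon))$ values of $\tau$, and each run has at most $N$ rounds. For the $\ell_1$- and $\ell_\infty$-norms, (3) and (4) are linear programs of polynomial size. Their coefficients do not involve $b$. In each round, $\alpha$, the minimum cuts and $w$ can therefore be computed in polynomial time, with encoding length bounded by a fixed polynomial in the input size.

If $n^*$ attains the minimum in line 5, the update multiplies $b$ by the matrix $I-we_{n^*}^{\mathsf T}/w_{n^*}$. A product of at most $N$ such matrices has polynomial encoding length, and hence so does $b$ throughout the run. The values $\nu_{M_\tau}(\tau)$ are then evaluated exactly in rational arithmetic. ∎
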